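\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\A}{\mathcal{A}_{\theta}}

\title{\Large\textbf{Limits of Tractable Certificates: Depth Thresholds for Improving\\ the Euclidean Adversarial Score of ReLU Networks}}
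\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adversarial score of \citet{chu} is a layer-wise upper bound on the gap between the $p$-Wasserstein distributionally robust risk and the empirical risk. For a ReLU network with Euclidean cost, it equals the budget times the product of the spectral norms. We determine, up to one layer of depth (two if $p=1$), how much of this score a polynomial-time algorithm can remove in the worst case, when width and input dimension are unrestricted. Let $c_K=\cos^K(\pi/2K)$ and fix $\eta>0$. At depth $K$, the gap can be certified in polynomial time with additive error $c_K+\eta$ times the score. For $K\ge3$ and $p>1$, it is NP-hard to decide whether the gap is at least $c_{K-1}-\eta$ times the score or at most $\eta$ times the score. For $p=1$ and $K\ge4$, the same holds with $c_{K-2}$. Unless $\mathrm{P}=\mathrm{NP}$, the optimal error factor is therefore $1-\pi^2/(8K)+O(K^{-2})$, and we show that it is exactly $1/4$ for one hidden layer and $p=2$. The approach to $1$ depends on both the activation and the norm. At every depth, Euclidean Tanh and Sigmoid networks admit error $0.98$ times their Lipschitz certificate, and ReLU networks with $\ell_\infty$ cost admit error $1/2+\eta$ times theirs.
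\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f_\theta$ be a trained network whose output is the loss, and let $\mathbb{P}_N$ be the empirical distribution of the data. Write $\hat{\mathcal{R}}=\E_{\mathbb{P}_N}[f_\theta]$. The sensitivity of the model to a distribution shift of size $\epsilon$ is measured by the distributionally robust (DR) gap
\begin{equation}\label{eq:gap}
\text{(DR gap)}\quad \gap_p(\epsilon)=\sup_{\mathbb{P}\colon\mathcal{W}_p(\mathbb{P},\mathbb{P}_N)\le\epsilon}\E_{\mathbb{P}}[f_\theta]-\hat{\mathcal{R}},
\end{equation}
where $\mathcal{W}_p$ is the Wasserstein distance. The case $p=\infty$ is point-wise adversarial robustness. \citet{chu} proves the chain
\begin{equation}\label{eq:chain}
0\le\gap_p(\epsilon)\le\cc_p(\epsilon)\le\A(\epsilon).
\end{equation}
The \emph{concave certificate} $\cc_p$ is built from the exact growth rate of the loss. Because that rate is out of reach for a deep network, Chu relaxes it to the \emph{adversarial score} $\A$, which is computed one layer at a time. We ask how much of the loss in this last step is forced by tractability. How much better can \emph{any} polynomial-time certificate be?

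\textbf{Tractable Certificates.} For a ReLU network, $\A(\epsilon)$ is $\epsilon$ times the product of the operator norms, the bound of \citet{szegedy}. Many sharper methods exist. They use semidefinite programming \citep{raghunathan,fazlyab} or the fact that common activations are averaged operators \citep{combettes}. For one hidden layer, \citet{wang} prove constant approximation ratios for a relaxed Lipschitz constant in which every activation pattern is allowed. On the negative side, \citet{salman} study a barrier for a family of layer-wise convex relaxations. Such a barrier leaves other algorithms open.

\textbf{Hardness of Certification.} Exact verification of ReLU networks is NP-hard \citep{katz}. There are also hardness results for approximating the minimal $\ell_1$ distortion \citep{weng} and for computing or approximating Lipschitz constants \citep{virmaux,jordan,dewasurendra}. These statements do not measure the error against the layer-wise bound. In particular, they leave room for an algorithm that always determines the DR gap to within half of $\A(\epsilon)$. The work closest to ours concerns operator norms. \citet{grsw} and \citet{brs} obtain tight inapproximability results from Smooth Label Cover. Read as networks with one hidden layer, the little Grothendieck instances of \citet{brs} rule out an additive error below $\frac12(1-\sqrt{2/\pi})\A(\epsilon)\approx0.10\,\A(\epsilon)$. We know of no larger constant in the literature, at any depth.

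\textbf{Main Contributions.} Put $c_K=\cos^K(\pi/2K)$. Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:theory} contains the following results. The cost is Euclidean unless stated otherwise.
\begin{itemize}
\item We show that searching along one line per data point certifies the DR gap of a depth-$K$ ReLU network with error $(c_K+\eta)\A(\epsilon)$ (Section~\ref{sec:line}).
\item We prove a matching lower bound with one more layer, or two more if $p=1$ (Theorem~\ref{thm:hard}). It holds even for networks whose concave certificate is an arbitrarily small fraction of the score. Unless $\mathrm{P}=\mathrm{NP}$, the fraction of the score that can always be removed in polynomial time is $\pi^2/(8K)+O(K^{-2})$ (Theorem~\ref{thm:main}). The main new ingredient is an extremal ReLU network, built from Boolean cubes whose bias changes from layer to layer (Example~\ref{ex:gadget}).
\item For one hidden ReLU layer and $p=2$, we find the exact error factor $1/4$, again assuming $\mathrm{P}\ne\mathrm{NP}$ (Theorem~\ref{thm:two}).
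\item Chu asks why ReLU, Tanh and $4\times$Sigmoid behave differently although their Lipschitz constants agree. We give a computational separation. Relative to the Lipschitz certificate, the error factor for Tanh and Sigmoid is at most $0.98$ at every depth (Proposition~\ref{prop:tanh}). A depth-free bound also holds for ReLU with $\ell_\infty$ cost (Proposition~\ref{prop:infty}).
\end{itemize}

\section{Preliminaries and Notations}\label{sec:pre}

We write $\norm{\cdot}_r$ for the $\ell_r$ norm and for the operator norm it induces, and $\norm{\cdot}=\norm{\cdot}_2$. Scalar functions act on vectors and matrices entry by entry.

\begin{notation}\label{nota}
A network of depth $K$ is a map
\[
f_\theta=A_K\circ T_{K-1}\circ A_{K-1}\circ\dots\circ T_1\circ A_1\colon\R^n\to\R,\qquad A_k(x)=W_kx+b_k,
\]
with $1$-Lipschitz layers $T_k$. It is a ReLU (Tanh) network if every $T_k$ is $\relu$ ($\tanh$). The feature space is $\R^n$, the cost is $\norm{x'-x}_r$, and $\mathbb{P}_N$ is uniform on $X^{(1)},\dots,X^{(N)}$. We take $r=2$ except in Lemma~\ref{lem:rates} and Proposition~\ref{prop:infty}. The order $p\in[1,\infty]$ is fixed, and is rational when finite. Put $L_\theta=\prod_k\norm{W_k}_r$, which we assume positive. The individual rate is
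\[
\Delta_\theta(x,t)=\max_{\norm{\delta}_r\le t}f_\theta(x+\delta)-f_\theta(x).
\]
For a ReLU network, Chu's layer rule gives the score $\A(\epsilon)=L_\theta\epsilon$.
\end{notation}

This model covers Chu's classification loss $\ip{y,f_\theta(x)}$ with unperturbed labels. The probability vector $y$ can be absorbed into the last matrix without increasing its norm, and our upper bounds allow that matrix to vary with the sample.

We need the concave certificate only for a single data point. The following is that case of \citet[Theorem~1]{chu}.

\begin{lemma}[Concave certificate]\label{lem:chu}
Let $N=1$ and $\Delta(t)=\Delta_\theta(X^{(1)},t)$. For $p<\infty$, let $\cc_p(\epsilon)$ be the value at $\epsilon^p$ of the least concave majorant of $t\mapsto\Delta(t^{1/p})$. Let $\cc_\infty(\epsilon)=\Delta(\epsilon)$. Then $\Delta(\epsilon)\le\gap_p(\epsilon)\le\cc_p(\epsilon)$.
\end{lemma}

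\begin{definition}[$\alpha$-certificate]\label{def:cert}
An $\alpha$-certificate for a class of networks is a deterministic polynomial-time algorithm that receives a network in the class, a dataset and a budget, all rational, and returns $U$ with
\[
\gap_p(\epsilon)\le U\le\gap_p(\epsilon)+\alpha L_\theta\epsilon .
\]
Let $\alpha^*_{K,p}$ be the infimum of all $\alpha$ for which depth-$K$ ReLU networks, of arbitrary width and input dimension, have an $\alpha$-certificate under the Euclidean cost.
\end{definition}

By \eqref{eq:chain}, the adversarial score shows that $\alpha^*_{K,p}\le1$. Our algorithms have a fixed slack $\eta>0$, which absorbs the error of computing norms, powers and $\tanh$ to polynomially many digits. The next lemma reduces the DR gap to the rates.

\begin{lemma}[From rates to risk]\label{lem:rates}
(See Appendix~\ref{app:rates}.) Consider a class of ReLU or Tanh networks, with $r\in\{2,\infty\}$. Suppose that, given $x$ and $t>0$, one can compute in polynomial time a number in $[\Delta_\theta(x,t)-\alpha L_\theta t,\ \Delta_\theta(x,t)]$. Then the class has an $(\alpha+\eta)$-certificate for every $p$ and every $\eta>0$.
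\end{lemma}

Our source of hardness is the problem of finding a block-wise sparse vector in a subspace. The lemma is implicit in \citet{grsw} and \citet{brs}. We repeat their decoding argument because we need this particular form.

\begin{lemma}[Sparse vectors]\label{lem:sparse}
(See Appendix~\ref{app:sparse}.) For all $\tau,\rho\in(0,1)$ and $M\ge1$, there is an integer $q$ for which the following problem is NP-hard. Given a finite set $V$ and a nonzero rational subspace $H\subseteq(\R^q)^V$, distinguish between two cases.
\begin{itemize}
\item[] \textup{(Yes)} Some $b\in H$ has every block $b_v$ equal to a standard basis vector of $\R^q$.
\item[] \textup{(No)} For every $b\in H$, fewer than $\rho\abs{V}$ blocks satisfy both $\norm{b_v}_\infty\ge\tau$ and $\norm{b_v}\le M$.
\end{itemize}
\end{lemma}

\section{Theoretical Analysis}\label{sec:theory}

The sequence $c_K=\cos^K(\pi/2K)$ starts at $c_1=0$ and $c_2=1/2$, and tends to $1$. By Malus's law, $c_K$ is the amplitude that survives when $K$ equally spaced polarizers turn a beam of light through a right angle. The same geometry governs certification.

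\begin{theorem}[Optimal Error of Tractable Certificates]\label{thm:main}
Suppose that $\mathrm{P}\ne\mathrm{NP}$ and $K\ge3$. Then
\[
c_{K-1}\le\alpha^*_{K,p}\le c_K\quad\text{for }1<p\le\infty,
\qquad\qquad c_{K-2}\le\alpha^*_{K,1}\le c_K .
\]
In particular, $\alpha^*_{K,p}=1-\frac{\pi^2}{8K}+O(K^{-2})$ uniformly in $p$. The upper bounds are unconditional.
\end{theorem}

\begin{proof}[Sketch of Proof]
Deleting all activations leaves a linear functional $\ip{w,\cdot}$. Perturbations parallel to $w$ can be searched exhaustively. A perturbation orthogonal to $w$ must be turned through a right angle in $K$ steps to reach the output, and a turn through $\varphi$ multiplies its length by at most $\cos\varphi$. This gives the upper bound. For the lower bound, one layer erases every block that has no large coordinate. The remaining layers turn each basis vector toward the output at the optimal rate, without knowing in advance which one they will receive. The full proof is in Appendix~\ref{app:main}.
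\end{proof}

For $p>1$, the theorem gives the following ranges.
\begin{center}
\begin{tabular}{lcccc}
\toprule
depth $K$ & 3 & 4 & 10 & 100\\
\midrule
$\alpha^*_{K,p}$ & $[0.500,\,0.650]$ & $[0.649,\,0.729]$ & $[0.871,\,0.884]$ & $[0.9876,\,0.9878]$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Certificate from a Single Line}\label{sec:line}

A map $T$ is \emph{firmly nonexpansive} if $\ip{T(x')-T(x),x'-x}\ge\norm{T(x')-T(x)}^2$ for all $x,x'$. Every non-decreasing $1$-Lipschitz activation has this property. So does every $1$-Lipschitz gradient of a convex function \citep{baillon}. This includes the Softmax and Normalization layers considered by Chu, once they are divided by their Lipschitz constants.

\begin{proposition}[Line Certificate]\label{prop:line}
Given Notation~\ref{nota}, suppose that every $T_k$ is firmly nonexpansive, and let $w=(W_K\cdots W_1)^\top$. Then for all $x$ and $\delta$,
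\begin{equation}\label{eq:malus}
\ip{w,\delta}=0\quad\Longrightarrow\quad\abs{f_\theta(x+\delta)-f_\theta(x)}\le c_KL_\theta\norm{\delta}.
\end{equation}
Consequently, the rate $\Delta^{\rm line}_\theta$ obtained by restricting $\delta$ to $\R w$ satisfies
\[
\Delta^{\rm line}_\theta(x,t)\le\Delta_\theta(x,t)\le\Delta^{\rm line}_\theta(x,t)+c_KL_\theta t .
\]
\end{proposition}

The proof is in Appendix~\ref{app:line}. Adding angles in this way is a known technique for compositions of firmly nonexpansive maps \citep{ryu} and for products of projections \citep{swartworth}, and the product $W_K\cdots W_1$ appears in the bounds of \citet{combettes}. Inequality \eqref{eq:malus} can also be read as a quantitative form of the observation of \citet{anil} that gradient-norm-preserving networks with monotone activations are linear.

\subsection{Extremal Networks and the Lower Bound}\label{sec:hard}

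For a reduction, it is not enough to attain \eqref{eq:malus} at one input. A single network must attain it at $q$ orthogonal inputs, at a depth that does not grow with $q$.

\begin{example}[Simultaneous tightness of Proposition~\ref{prop:line}]\label{ex:gadget}
For all $k\ge2$ and $q\ge1$, there is a ReLU network $G\colon\R^q\to\R$ of depth $k$ and width $2^q$, with no biases and all spectral norms equal to $1$, such that
\[
G(e_1)=\dots=G(e_q)=c_k .
\]
The product of its weight matrices is zero.
\end{example}

\begin{proof}
For $\varphi\in(0,\pi/2)$, let $P_\varphi$ be the product measure on $\{0,1\}^q$ under which each bit $\omega_l$ equals $1$ with probability $\sin^2\varphi$. Identify $L^2(P_\varphi)$ with $\R^{2^q}$ by $F\mapsto(\sqrt{P_\varphi(\omega)}F(\omega))_\omega$. This identification is an isometry and commutes with $\relu$. Define
\[
\chi_l(\omega)=\begin{cases}\cot\varphi&\text{if }\omega_l=1,\\-\tan\varphi&\text{if }\omega_l=0,\end{cases}
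\qquad\qquad E_\varphi(b,y)=\sum_{l=1}^qb_l\chi_l+y .
\]
The $\chi_l$ are independent, with mean $0$ and variance $1$. Hence $E_\varphi\colon\R^q\oplus\R\to L^2(P_\varphi)$ is an isometric embedding.

Let $s_l(\psi)=(\cos\psi\,e_l,\ \sin\psi)$. For $0\le\psi\le\varphi$, the addition formulas give
\[
E_\varphi s_l(\psi)=\frac{\cos(\varphi-\psi)}{\sin\varphi}\,\mathbf{1}\{\omega_l=1\}-\frac{\sin(\varphi-\psi)}{\cos\varphi}\,\mathbf{1}\{\omega_l=0\}.
\]
ReLU deletes the second term, and the first term equals $\cos(\varphi-\psi)E_\varphi s_l(\varphi)$. So the map $\Phi_\varphi=E_\varphi^\top\circ\relu\circ E_\varphi$ satisfies
\[
\Phi_\varphi(s_l(\psi))=\cos(\varphi-\psi)\,s_l(\varphi)\qquad\text{for every }l .
\]

Put $\phi=\pi/2k$, and let $G(b)$ be the last coordinate of $\Phi_{(k-1)\phi}\circ\dots\circ\Phi_{2\phi}\circ\Phi_\phi(b,0)$. After merging adjacent linear maps, $G$ has $k$ matrices, each of norm $1$. Their product returns the last coordinate of $(b,0)$, so it is zero. Finally, $G(e_l)=\cos^{k-1}\phi\cdot\sin((k-1)\phi)=\cos^k\phi$.
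\end{proof}

Each layer writes the index $l$ in the biased long code of \citet{dinur}. The bias increases with depth, and is chosen so that ReLU acts on every codeword as the required orthogonal projection.

\begin{theorem}[Hardness of Improving the Adversarial Score]\label{thm:hard}
Fix $k\ge2$, $\eta>0$ and $p\in[1,\infty]$. Let $K=k+1$ if $p>1$, and $K=k+2$ if $p=1$. For depth-$K$ ReLU networks with Euclidean cost and the single data point $X^{(1)}=0$, it is NP-hard to distinguish between
\[
\textup{(Yes)}\quad\gap_p(\epsilon)\ge(c_k-\eta)\A(\epsilon)
\qquad\text{and}\qquad
\textup{(No)}\quad\gap_p(\epsilon)\le\cc_p(\epsilon)\le\eta\A(\epsilon).
\]
\end{theorem}

The proof is in Appendix~\ref{app:hard}. Unless $\mathrm{P}=\mathrm{NP}$, every valid polynomial-time upper bound must therefore report at least $(c_k-\eta)\A(\epsilon)$ on some networks whose concave certificate is at most $\eta\A(\epsilon)$. The same instances limit the certified radius of a classifier.

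\begin{corollary}[Certified Radius]\label{cor:radius}
Fix $K\ge3$ and $\eta>0$. Given a depth-$K$ ReLU network with $f_\theta(0)=0$ and a margin $m>0$, let $R$ be the Euclidean distance from $0$ to $\{f_\theta\ge m\}$. Let $R_0=m/L_\theta\le R$ be the radius certified by the score. It is NP-hard to distinguish $R\le(1/c_{K-1}+\eta)R_0$ from $R\ge R_0/\eta$.
\end{corollary}

\subsection{One Hidden Layer}

At $K=2$, no layer is free for the erasing step. Here a semidefinite program does better than the line certificate, and for $p=2$ we can determine the exact constant.

\begin{theorem}[Exact Constant at Depth Two]\label{thm:two}
For every $p\in[1,\infty]$, Theorem~\ref{thm:hard} holds at depth $K=2$ with $c_k$ replaced by $1/4$. For $p=2$ and every $\eta>0$, depth-$2$ ReLU networks have a $(1/4+\eta)$-certificate. Hence $\alpha^*_{2,2}=1/4$ unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}

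The algorithm uses a moment relaxation with Gaussian rounding, in the spirit of \citet{nesterov}. It shrinks the Gaussian by the factor $\sqrt{\pi/8}$, which equalizes the rounding errors of neurons with positive and negative output weights. See Appendix~\ref{app:two}.

\subsection{Other Activations and Costs}

When $k$ is large, a typical neuron in Example~\ref{ex:gadget} blocks a small signal for some inputs and passes a large signal intact for others. A saturating activation cannot do both. This allows us to approximately invert the network with an error that does not accumulate with depth.

\begin{proposition}[Saturating Activations]\label{prop:tanh}
For every $p$, Tanh networks of arbitrary depth have a $0.98$-certificate under the Euclidean cost.
\end{proposition}

The proof is in Appendix~\ref{app:tanh}. Since $4\operatorname{Sigmoid}(x)=2+2\tanh(x/2)$, the result also covers $4\times$Sigmoid. In contrast, Theorem~\ref{thm:main} gives $\alpha^*_{K,p}>0.98$ for ReLU networks with $K\ge64$. The unit in Proposition~\ref{prop:tanh} is the Lipschitz certificate $L_\theta\epsilon$. Chu's score for a saturated Tanh network can be much smaller than $L_\theta\epsilon$, and we claim no improvement on it in that regime.

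\begin{proposition}[$\ell_\infty$ Cost]\label{prop:infty}
Let $r=\infty$. For every $p$ and $\eta>0$, ReLU and Tanh networks of arbitrary depth have a $(1/2+\eta)$-certificate.
\end{proposition}

\begin{proof}
As in interval arithmetic, we track the positive and negative parts $u^\pm$ of an increment. The activation increases neither part. A matrix gives $(Wu)^\pm\le W^\pm u^++W^\mp u^-$. Iterating, we compute vectors $P,Q\ge0$ with $P+Q=(\abs{W_K}\cdots\abs{W_1})^\top$ such that, for all $x$ and $x'$,
\[
f_\theta(x')-f_\theta(x)\le\ip{P,(x'-x)^+}+\ip{Q,(x'-x)^-}.
\]
Note that $\sum_j(P_j+Q_j)\le L_\theta$. Put $y_j=t(P_j-Q_j)/(P_j+Q_j)$, with $0/0=0$. Then $\norm{y}_\infty\le t$, and every $\delta$ with $\norm{\delta}_\infty\le t$ satisfies
\[
f_\theta(x+\delta)-f_\theta(x+y)\le\sum_j\frac{2tP_jQ_j}{P_j+Q_j}\le\frac{L_\theta t}{2}.
\]
Apply Lemma~\ref{lem:rates} to the estimate $f_\theta(x+y)-f_\theta(x)$.
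\end{proof}

\section{Conclusion}

For deep ReLU networks with Euclidean cost, almost all of the worst-case distance between the concave certificate and the adversarial score is forced by tractability. Unless $\mathrm{P}=\mathrm{NP}$, a polynomial-time method can guarantee to remove only a fraction $\pi^2/(8K)+O(K^{-2})$ of the score, and a line search achieves this. These are worst-case statements, and they do not preclude large gains on trained networks. The exact value of $\alpha^*_{K,p}$ for $K\ge3$ remains open, as do the optimal depth-free constants in Propositions~\ref{prop:tanh} and~\ref{prop:infty}.

\appendix

\section{Proofs of Theorems and Propositions}

Two of the proofs use normalized increments. Fix $x$ and $\delta$, and let $z_k$ be the input of $T_k$ when the network is evaluated at $x$. Put $\bar W_k=W_k/\norm{W_k}$ and $\lambda_k=\prod_{j\le k}\norm{W_j}$, and define
\begin{equation}\label{eq:incr}
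v_0=\delta,\qquad u_k=\bar W_kv_{k-1},\qquad v_k=\frac{T_k(z_k+\lambda_ku_k)-T_k(z_k)}{\lambda_k}.
\end{equation}
Then $f_\theta(x+\delta)-f_\theta(x)=L_\theta u_K$.

\subsection{Proof of Proposition~\ref{prop:line}}\label{app:line}

We may assume $u_K\ne0$, so that no vector in \eqref{eq:incr} vanishes. We first extend each contraction $\bar W_k$ to an isometry by storing what it discards. Let $D_k=(I-\bar W_k^\top\bar W_k)^{1/2}$ and $J_k(v,g)=(\bar W_kv,\,D_kv,\,g)$. Each $J_k$ is an isometric embedding. Put
\[
g_k=(D_kv_{k-1},\dots,D_1v_0),\qquad U_k=(u_k,g_k),\qquad V_k=(v_k,g_k),\qquad V_0=\delta .
\]
Then $U_k=J_kV_{k-1}$.

For $1\le k<K$, firm nonexpansiveness gives $\ip{v_k,u_k}\ge\norm{v_k}^2$, and hence $\ip{V_k,U_k}\ge\norm{V_k}^2$. So the angle $\varphi_k$ between $U_k$ and $V_k$ lies in $[0,\pi/2)$, and $\norm{V_k}\le\norm{U_k}\cos\varphi_k$. Let $\varphi_K\in[0,\pi/2)$ be the angle between $U_K$ and $e=(\operatorname{sgn}u_K,0)$. Then
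\[
\abs{u_K}=\norm{U_K}\cos\varphi_K\le\norm{\delta}\prod_{k=1}^K\cos\varphi_k .
\]

Now let $Z=J_K\cdots J_1\delta$. Isometries preserve angles, so the triangle inequality on the sphere bounds the angle between $Z$ and $U_K$ by $\varphi_1+\dots+\varphi_{K-1}$. The first coordinate of $Z$ is $\ip{w,\delta}/L_\theta=0$, so $Z\perp e$. Therefore $\sum_{k=1}^K\varphi_k\ge\pi/2$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, the product of the cosines is at most $c_K$. This proves \eqref{eq:malus}.

For the second claim, let $\delta$ attain $\Delta_\theta(x,t)$, and let $\delta'$ be its orthogonal projection onto $\R w$. Both $\delta'$ and $\delta-\delta'$ have norm at most $t$. Apply \eqref{eq:malus} at the point $x+\delta'$ with increment $\delta-\delta'$. \qed

\subsection{Proof of Theorem~\ref{thm:hard} and Corollary~\ref{cor:radius}}\label{app:hard}

\textbf{Construction.} Take an instance $H$ of Lemma~\ref{lem:sparse} with a small constant $\tau$, a large constant $M$, and $\rho=M^{-2}$. Let $\Pi$ be the orthogonal projection onto $H$. It is a rational matrix computable in polynomial time. With $G$ from Example~\ref{ex:gadget}, define
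\[
f(x)=\frac1{\abs{V}}\sum_{v\in V}G\big(\relu((\Pi x)_v-\tau\mathbf{1})\big),\qquad\epsilon=\sqrt{\abs{V}} .
\]
This is a ReLU network of depth $k+1$. Its size is polynomial because $q$ is constant. The first matrix is $\Pi$, the intermediate matrices are block diagonal with blocks of norm $1$, and the last matrix has norm $\abs{V}^{-1/2}$. Thus $\A(\epsilon)=1$. Also $f(0)=0$.

\textbf{Yes Case.} Let $b\in H$ have basis vectors as its blocks. Then $\norm{b}=\epsilon$ and $\relu(b_v-\tau\mathbf{1})=(1-\tau)b_v$. Since $G$ is positively homogeneous, Lemma~\ref{lem:chu} gives
\[
\gap_p(\epsilon)\ge f(b)=(1-\tau)c_k .
\]

\textbf{No Case.} Take any $x$, and put $b=\Pi x$ and $\xi=\norm{x}/\epsilon$. Then $\abs{V}^{-1}\sum_v\norm{b_v}^2\le\xi^2$. Separating the blocks with $\norm{b_v}\le M$ from the others gives
\begin{equation}\label{eq:heavy}
\frac1{\abs{V}}\sum_v\norm{b_v}\,\mathbf{1}\{\norm{b_v}_\infty\ge\tau\}\le\rho M+\frac{\xi^2}{M}=\frac{1+\xi^2}{M}.
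\end{equation}
A block with $\norm{b_v}_\infty<\tau$ contributes $G(0)=0$ to the sum defining $f$. Any other block contributes at most $\norm{b_v}$, because $G$ is $1$-Lipschitz. Together with the Lipschitz bound on $f$, this yields
\begin{equation}\label{eq:no}
f(x)\le\min\Big\{\xi,\ \frac{1+\xi^2}{M}\Big\}\qquad\text{for all }x .
\end{equation}

Let $p>1$ and $s=\min\{p,2\}$. Since $\min\{1,a\}\le a^{s-1}$ for $a\ge0$, inequality \eqref{eq:no} gives
\[
\Delta(t)\le M^{-1}+M^{1-s}(t/\epsilon)^s .
\]
For finite $p$, the right side is a concave function of $t^p$. Hence $\cc_p(\epsilon)\le M^{-1}+M^{1-s}$, and this also holds for $p=\infty$.

For $p=1$, replace $f$ by $\min\{f,1\}=1-\relu(1-f)$. This adds one layer, and changes neither the score nor the Yes case. Since $\min\{1,a\}\le\sqrt a$, we now have $\Delta(t)\le M^{-1}+M^{-1/2}t/\epsilon$. Hence $\cc_1(\epsilon)\le M^{-1}+M^{-1/2}$. In both cases, a small $\tau$ and a large $M$ give the stated bounds.

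\textbf{Rational Weights.} The matrices of $G$ have constant size. For any fixed $\eta'>0$, we can therefore round them to fixed rational matrices, and round $\epsilon$ upward, so that $f(x)$ changes by at most $\eta'\xi$, while $\epsilon$ and $\A(\epsilon)$ change by factors in $[1-\eta',1+\eta']$. The term $\eta't/\epsilon$ is concave in $t^p$. So all the bounds above change by $O(\eta')$. This proves the theorem.

\textbf{The Corollary.} Use the network $f$ with $k=K-1$, and a rational margin $m$ slightly below $(1-\tau)c_k$. Then $R_0=m\epsilon$. In the Yes case, $R\le\epsilon=R_0/m$. In the No case, \eqref{eq:no} gives $f<m/2$ on the ball $\{\xi\le1/\eta\}$ once $M$ is large, so $R\ge\epsilon/\eta\ge R_0/\eta$. Both conclusions survive the rounding when $\eta'$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Upper Bound.} Evaluate $f_\theta(x+\delta)-f_\theta(x)$ on a grid of mesh $\eta t$ in the segment $\{\delta\in\R w:\norm{\delta}\le t\}$. By Proposition~\ref{prop:line}, the largest value is within $(c_K+\eta)L_\theta t$ of $\Delta_\theta(x,t)$. Lemma~\ref{lem:rates} gives a $(c_K+2\eta)$-certificate.

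\textbf{Lower Bound.} Let $k=K-1$ if $p>1$, and $k=K-2$ if $p=1$. As $c_1=0$, we may assume $k\ge2$. Suppose that there is an $\alpha$-certificate with $\alpha<c_k$, and take $\eta<(c_k-\alpha)/2$ in Theorem~\ref{thm:hard}. The output is at least $(c_k-\eta)\A(\epsilon)$ in the Yes case and at most $(\alpha+\eta)\A(\epsilon)$ in the No case. It separates the two cases, so $\mathrm{P}=\mathrm{NP}$.

The expansion follows from $\log c_K=-\pi^2/(8K)+O(K^{-3})$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

\textbf{Lower Bound.} In the notation of Example~\ref{ex:gadget}, put $h_\varphi(b)=\E_{P_\varphi}\relu(\sum_lb_l\chi_l)$. Fix a small $\varphi>0$ and let
\[
G_2(b)=\tfrac12\big(h_{\pi/4}(b)-h_\varphi(b)\big).
\]
This is a depth-$2$ network. Its first matrix is the isometry $b\mapsto(E_{\pi/4}(b,0),E_\varphi(b,0))/\sqrt2$. Its second matrix is the unit vector $(1,-1)/\sqrt2$, where $1$ denotes the constant function. We have
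\[
G_2(e_l)=\tfrac14-\tfrac12\sin\varphi\cos\varphi .
\]

We use the mean central limit theorem \citep{goldstein}. If $Y_l$ are independent centered variables with total variance $\sigma^2>0$, then the $1$-Wasserstein distance between $\sum_lY_l$ and $N(0,\sigma^2)$ is at most $\sum_l\E\abs{Y_l}^3/\sigma^2$. Apply it to $Y_l=b_l\chi_l$ under each of the two measures. The Gaussian terms cancel, and $\sum_l\abs{b_l}^3\le\norm{b}_\infty\norm{b}^2$. Hence
\[
\abs{G_2(b)}\le C_\varphi\norm{b}_\infty ,
\]
where $C_\varphi$ does not depend on $q$.

Take $H$, $\Pi$ and $\epsilon$ as in Appendix~\ref{app:hard}, and let $f(x)=\abs{V}^{-1}\sum_vG_2((\Pi x)_v)$. Again $\A(\epsilon)=1$. In the Yes case, $\gap_p(\epsilon)\ge\frac14-\frac\varphi2$. In the No case, \eqref{eq:heavy} gives $f\le C_\varphi\tau+2/M$ on the ball of radius $\epsilon$. Since $f$ is positively homogeneous, $\Delta$ is linear, and so $\cc_p(\epsilon)\le C_\varphi\tau+2/M$ for every $p$. Choose $\varphi$, then $\tau$ and $M$, and round the weights as before.

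\textbf{A Gaussian Inequality.} Let $g\sim N(0,1)$ and $s=\sqrt{\pi/8}$, so that $\E\abs{sg}=\frac12$. We claim that for $\nu\in\R$ and $\sigma\ge0$,
\begin{equation}\label{eq:gauss}
\sqrt{\nu^2+\sigma^2}-\frac\sigma2\le\E\abs{\nu+s\sigma g}\le\abs{\nu}+\frac\sigma2 .
\end{equation}
The right inequality is the triangle inequality. For the left one, we may assume $\sigma=1$ and $\nu\ge0$. If $\nu\ge\frac34$, then $\sqrt{\nu^2+1}-\frac12\le\nu\le\E\abs{\nu+sg}$. At $\nu=0$ there is equality. On $[0,\frac34]$, the derivative of $\E\abs{\nu+sg}$ is $\Pr(\abs{g}\le\nu/s)$. This is a concave function of $\nu$ that vanishes at $0$, and its value at $\frac34$ exceeds $\Pr(\abs{g}\le1.19)>\frac34$. So it is at least $\nu$, which is at least the derivative of $\sqrt{\nu^2+1}$. This proves \eqref{eq:gauss}.

\textbf{Upper Bound.} Dropping the output bias, write $f_\theta(x)=\sum_ja_j\relu(\ip{w_j,x}+b_j)$. Suppose that $X^{(i)}$ receives a random displacement with mean $m_i$ and second moment matrix $S_i$. Any coupling within the $\mathcal{W}_2$ budget satisfies
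\[
\Sigma_i:=S_i-m_im_i^\top\succeq0,\qquad\frac1N\sum_i\operatorname{tr}S_i\le\epsilon^2 .
\]
The input $Z$ of neuron $j$ then has a mean $\nu_{ij}$ and a second moment $Q_{ij}$, both affine in $(m_i,S_i)$. Its variance is $\sigma_{ij}^2=Q_{ij}-\nu_{ij}^2=w_j^\top\Sigma_iw_j$. Let $\mathrm{SDP}$ be the maximum, under the constraints above, of the concave function
\[
\frac1{2N}\sum_i\Big(\sum_ja_j\nu_{ij}+\sum_{j:\,a_j>0}a_j\sqrt{Q_{ij}}+\sum_{j:\,a_j<0}a_j\abs{\nu_{ij}}\Big).
\]
The feasible set is a bounded spectrahedron with an explicit interior ball. So the ellipsoid method computes $\mathrm{SDP}$ to accuracy $\eta L_\theta\epsilon$ in polynomial time. Since $\relu(Z)=(Z+\abs{Z})/2$ and $\abs{\E Z}\le\E\abs{Z}\le\sqrt{\E Z^2}$, we have $\mathrm{SDP}-\hat{\mathcal{R}}\ge\gap_2(\epsilon)$.

Conversely, take an optimal solution and displace $X^{(i)}$ by $N(m_i,s^2\Sigma_i)$. This respects the budget because $s<1$. By \eqref{eq:gauss}, the resulting expected loss falls short of $\mathrm{SDP}$ by at most
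\[
\frac1{4N}\sum_{i,j}\abs{a_j}\sigma_{ij}
\le\frac{\norm{a}}{4N}\sum_i\sqrt{\operatorname{tr}(W_1\Sigma_iW_1^\top)}
\le\frac{L_\theta}{4N}\sum_i\sqrt{\operatorname{tr}\Sigma_i}
\le\frac{L_\theta\epsilon}{4}.
\]
Thus $\mathrm{SDP}-\hat{\mathcal{R}}\le\gap_2(\epsilon)+L_\theta\epsilon/4$. \qed

\subsection{Proof of Proposition~\ref{prop:tanh}}\label{app:tanh}

Fix $x$ and $t$. We send the target output $t$ backward through the network:
\[
\hat u_K=t,\qquad\hat v_{k-1}=\bar W_k^\top\hat u_k,\qquad
\hat u_k=\Big(1-\tfrac12\tanh^2\big(\abs{z_k}+\tfrac12\lambda_k\abs{\hat v_k}\big)\Big)\odot\hat v_k\quad(1\le k<K),
\]
where $\odot$ is the entry-wise product. No step increases the norm, so $y=\hat v_0$ satisfies $\norm{y}\le t$.

Let $\delta$ attain $\Delta_\theta(x,t)$, and define $u_k$ and $v_k$ by \eqref{eq:incr}. Expanding the squares and using $\norm{\bar W_k^\top\hat u_k}\le\norm{\hat u_k}$ gives
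\[
\norm{\hat v_{k-1}-v_{k-1}}^2\le\norm{\hat u_k-u_k}^2+\big(\norm{v_{k-1}}^2-\norm{u_k}^2\big).
\]
Lemma~\ref{lem:tanh}, applied to each coordinate of $(z_k,\lambda_ku_k,\lambda_k\hat v_k)$, gives
\[
\norm{\hat u_k-u_k}^2\le\norm{\hat v_k-v_k}^2+19\big(\norm{u_k}^2-\norm{v_k}^2\big).
\]
The terms in parentheses are non-negative, and they sum to $\norm{\delta}^2-u_K^2$. With $a=u_K/t\in[0,1]$, we obtain
\[
\norm{y-\delta}^2\le t^2\big((1-a)^2+19(1-a^2)\big).
\]

Estimate the rate from below by $\max\{0,f_\theta(x+y)-f_\theta(x)\}$. If $a\le0.975$, the error is at most $\Delta_\theta(x,t)\le0.975L_\theta t$. Otherwise it is at most $L_\theta\norm{y-\delta}\le\sqrt{0.93875}\,L_\theta t<0.975L_\theta t$. Lemma~\ref{lem:rates} completes the proof. \qed

\section{Technical Lemmas and Proofs}

\subsection{Proof of Lemma~\ref{lem:rates}}\label{app:rates}

Write $\Delta_i=\Delta_\theta(X^{(i)},\cdot)$, and let $\hat\Delta_i$ be the computed estimate. For $p=\infty$ the claim is immediate, since $\gap_\infty(\epsilon)=\frac1N\sum_i\Delta_i(\epsilon)$. Let $p<\infty$.

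Each $\Delta_i$ is $L_\theta$-Lipschitz and vanishes at $0$. Moreover, $\delta\mapsto f_\theta(X^{(i)}+\delta)-f_\theta(X^{(i)})$ is uniformly within some $B$ of a positively homogeneous function, where a valid $B$ of polynomial bit length can be read off the weights and data. For ReLU, that function is the network with its biases removed. For Tanh with $K\ge2$, it is zero. Hence $\abs{\Delta_i(t)-\beta_it}\le B$ for some $\beta_i\ge0$ and all $t\ge0$.

Let $\mathcal{T}$ consist of the numbers $\eta\epsilon(1+\eta)^j$, $j=0,1,\dots$, up to the first one, $S$, that exceeds $\max\{N\epsilon/\eta,\ B/(\eta L_\theta)\}$. This grid has polynomial size. Consider the linear program
\[
\mathrm{LP}=\max\Big\{\sum_{i}\sum_{t\in\mathcal{T}}\nu_{it}\hat\Delta_i(t)\ :\ \nu\ge0,\quad\sum_t\nu_{it}\le\frac1N\ \ \forall i,\quad\sum_{i,t}\nu_{it}t^p\le\epsilon^p\Big\}.
\]
Moving mass $\nu_{it}$ from $X^{(i)}$ to a point that attains $\Delta_i(t)$ shows that $\mathrm{LP}\le\gap_p(\epsilon)$.

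Conversely, take any coupling within the budget. Let $\nu_i$ be the measure, of mass $1/N$, that records the distances traveled from $X^{(i)}$. The coupling increases the risk by at most $\sum_i\int\Delta_i\,d\nu_i$, and $\sum_i\int t\,d\nu_i\le\epsilon$. We make four changes. None of them increases $\sum_i\int t\,d\nu_i$ or $\sum_i\int t^p\,d\nu_i$.
\begin{enumerate}
\item Round each $t\le S$ down to $\mathcal{T}\cup\{0\}$. It moves by at most $\eta(\epsilon+t)$, so the objective drops by at most $2\eta L_\theta\epsilon$.
\item Replace the mass at each $t>S$ by $t/S$ times as much mass at $S$. Since $\Delta_i(t)-(t/S)\Delta_i(S)\le2Bt/S$, the objective drops by at most $2\eta L_\theta\epsilon$.
\item The mass of $\nu_i$ is now at most $1/N+\epsilon/S\le(1+\eta)/N$. Divide all masses by $1+\eta$, which costs at most $\eta L_\theta\epsilon$.
\item Replace $\Delta_i$ by $\hat\Delta_i$, which costs at most $\alpha L_\theta\epsilon$.
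\end{enumerate}
The result is feasible for the linear program, so $\gap_p(\epsilon)\le\mathrm{LP}+(\alpha+5\eta)L_\theta\epsilon$. Return the right side, and rescale $\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

A Label Cover instance is a regular graph $(V,E)$ with maps $\pi_{ev},\pi_{ew}\colon[q]\to[q']$ for each edge $e=\{v,w\}$. A labeling $\ell\colon V\to[q]$ satisfies $e$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$. We use the Smooth Label Cover theorem of \citet{grsw}, in the form stated by \citet{brs}.

\begin{quote}
For all $\zeta,\gamma>0$, there are integers $q,q'$ depending only on $(\zeta,\gamma)$, and an integer $d$ depending only on $\zeta$, such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a $\zeta$ fraction. This holds for instances with the following three properties. (i) For each $v$ and all labels $l\ne l'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$. (ii) Each fiber $\pi_{ev}^{-1}(j)$ has at most $d$ elements. (iii) Any set containing a fraction $\rho$ of the vertices spans at least a fraction $\rho^2/2$ of the edges.
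\end{quote}

Choose $\zeta=\rho^2\tau^4/(64M^4)$, which fixes $d$. Then choose $\gamma$ with $2\gamma(16d^2M^2/\tau^2)^2\le\rho^2/4$. Let $H$ consist of all $b$ such that
\begin{equation}\label{eq:fiber}
\sum_{l\in\pi_{ev}^{-1}(j)}b_{v,l}=\sum_{l\in\pi_{ew}^{-1}(j)}b_{w,l}\qquad\text{for all }e=\{v,w\}\in E\text{ and }j\in[q'].
\end{equation}
If $\ell$ satisfies all edges, then $(e_{\ell(v)})_v\in H$. In particular, instances with $H=\{0\}$ can be rejected at once, so we may assume $H\ne\{0\}$.

Now suppose that some $b\in H$ has a set $V'$ of at least $\rho\abs{V}$ blocks with $\norm{b_v}_\infty\ge\tau$ and $\norm{b_v}\le M$. For $v\in V'$, put
\[
I_v=\{l:\abs{b_{v,l}}\ge\tau/2\},\qquad J_v=\{l:\abs{b_{v,l}}\ge\tau/(4d)\}.
\]
Then $1\le\abs{I_v}\le4M^2/\tau^2$ and $\abs{J_v}\le16d^2M^2/\tau^2$. Call an edge $e$ good if each endpoint $v$ lies in $V'$ and has $\pi_{ev}$ injective on $J_v$. By (i), (iii), regularity and the choice of $\gamma$, at least a fraction $\rho^2/4$ of the edges are good.

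Let $e=\{v,w\}$ be good. Choose $l$ with $\abs{b_{v,l}}\ge\tau$, and put $j=\pi_{ev}(l)$. The other labels in this fiber lie outside $J_v$. By (ii), the left side of \eqref{eq:fiber} therefore has absolute value at least $3\tau/4$. On the right side, the labels outside $J_w$ contribute at most $\tau/4$, and at most one label lies in $J_w$. So that label exists and belongs to $I_w$.

Label each $v\in V'$ independently and uniformly from $I_v$. Each good edge is satisfied with probability at least $(\tau^2/4M^2)^2$. Hence some labeling satisfies at least a $\zeta$ fraction of all edges, which is impossible for a No instance of Label Cover. \qed

\subsection{Approximate inversion of Tanh}

\begin{lemma}\label{lem:tanh}
For $z,u,y\in\R$, put $v=\tanh(z+u)-\tanh z$ and $\gamma=\frac12\tanh^2(\abs{z}+\abs{y}/2)$. Then
\[
\big((1-\gamma)y-u\big)^2\le(y-v)^2+19(u^2-v^2).
\]
\end{lemma}

\begin{proof}
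The case $u=0$ is clear. Otherwise $v=(1-\beta)u$, where $\beta\in[0,1]$ is the mean of $\tanh^2$ on the segment between $z$ and $z+u$. In particular, $u^2-v^2\ge\beta u^2$. Expanding gives
\[
\big((1-\gamma)y-u\big)^2-(y-v)^2-(u^2-v^2)=-\gamma(2-\gamma)y^2+2yu(\gamma-\beta).
\]
The right side is at most $F=-\gamma y^2+2\abs{yu}\,\abs{\gamma-\beta}$. It suffices to prove $F\le18\beta u^2$.

If $\abs{u}\le\abs{y}/2$, then $\beta\le2\gamma$. So $\abs{\gamma-\beta}\le\gamma$ and $F\le0$.

If $\abs{u}>\abs{y}/2$ and $\gamma\le\beta$, then $F\le4\beta u^2$.

If $\abs{u}>\abs{y}/2$ and $\gamma>\beta$, then $F\le\gamma(2\abs{yu}-y^2)\le\gamma u^2$. Let $a=\max\{\abs{z},\abs{z+u}\}$. The mean of $s^2$ on the segment is $(z^2+z(z+u)+(z+u)^2)/3\ge a^2/4$. Concavity gives $\tanh\abs{s}\ge(\abs{s}/a)\tanh a$ on the segment, so $\beta\ge\frac14\tanh^2a$. Finally, $\abs{z}+\abs{y}/2\le\abs{z}+\abs{u}\le3a$, and hence $\gamma\le\frac12\tanh^2(3a)\le\frac92\tanh^2a\le18\beta$.
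\end{proof}

\end{document}
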